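# Learning the Prior from Single Choices: Random Utility Models on All Slates

Claude

*Autonomous unpublished manuscript*

## Abstract

We propose AdaSlate, an algorithm that learns a random utility model on all slates of $K$ items from one choice per customer. AdaSlate keeps a posterior over customer populations, marginalizes it out, and computes the next slate from the resulting distribution over rankings. For any mixture of $M$ multinomial logits, or of $M$ other models with independent utilities, it attains error $\epsilon$ with $M^4K^{O(\log(K/\epsilon))}$ customers. No separation or identifiability condition is needed. For mixtures of independent-utility models, a lower bound shows that this exponent has the optimal order at inverse-polynomial accuracy. The same algorithm learns an arbitrary random utility model from $\exp(\tilde O(K^{1/3}))$ customers. This improves on $\exp(\tilde O(\sqrt K))$, and no non-adaptive method can do so.

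## 1 Introduction

We study how to learn the preferences of a population from its choices. An agent has $K$ items and meets $m$ customers. Each customer has a hidden ranking of the items, drawn independently from an unknown distribution $P_*$. The agent offers a slate of items, and sees only the one that the customer ranks highest. Its goal is to predict the choice probabilities on every slate, although almost all slates are never offered. This is the problem of learning a *random utility model (RUM)* [7, 8].

One approach is to estimate the choice probabilities on all small slates and extrapolate. Chierichetti et al. [7] showed that slates of size $\Theta(\sqrt K)$ are necessary and sufficient for this, which leads to $\exp(\tilde O(\sqrt K))$ queries. This leaves two questions. Can larger, adaptively chosen slates do better? And what is the cost when the population consists of $M$ simple classes? The main example is a mixture of *multinomial logits (MNLs)* [17], where existing guarantees cover two classes [9, 23] or require non-degenerate parameters [19].

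Our starting point is AdaTS of Basu et al. [3], which learns an unknown prior over bandit tasks. It keeps a posterior over priors, acts on the marginalized prior, and accounts for the cost of learning by the chain rule of information. A customer can be viewed as a task with a single round, and a RUM as its prior. We show that the marginalized prior also tells the agent which slates can expose its errors.

This paper has four contributions. First, we propose AdaSlate and bound its error for every RUM by an approximate dimension of that RUM, which the algorithm does not need to know. Second, we show that $M^4K^{O(\log(K/\epsilon))}$ customers suffice for any $M$ classes with independent utilities. This also gives a regret bound against the exactly optimal assortment. Third, we show that $\exp(\tilde O(K^{1/3}))$ customers suffice for an arbitrary RUM. Finally, we prove lower bounds. They show that adaptivity is necessary, and that the sample complexity for $K$ independent-utility classes and error $1/K$ is $K^{\Theta(\log K)}$.

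Our results concern the number of customers, and AdaSlate is not computationally efficient. We do not claim that our bounds are tight for arbitrary RUMs, or for mixtures of MNLs alone.

## 2 Setting

We write $[K]=\{1,\dots,K\}$, and $\Theta$ for the set of rankings of $[K]$. A *prior* is a distribution on $\Theta$. For a function $f$ on $\Theta$, let $Pf=\sum_\theta P(\theta)f(\theta)$ and $\|f\|_P^2=Pf^2$. Logarithms are natural unless a base is shown, and $\tilde O$ hides factors polylogarithmic in $K$ and $1/\epsilon$.

A *slate* is a non-empty set $A\subseteq[K]$ of at most $L$ items, where $2\le L\le K$. The set $O$ is either empty or $\{K\}$. In the second case, item $K$ is a no-purchase option that is always available. Customer $s\in[m]$ has a ranking $\theta_s\sim P_*$. The agent offers a slate $A_s$ and observes $Y_s$, the first item of $A_s\cup O$ under $\theta_s$.

Let $P(i\mid A)$ be the probability of choosing $i$ under prior $P$. We measure error by
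$$d(P,\bar P)=\max_A\ \frac12\sum_{i\in A\cup O}\big|P(i\mid A)-\bar P(i\mid A)\big|.$$
The agent must output $\hat P$ such that $\mathbb E[d(P_*,\hat P)]\le\epsilon$.

For $i\in[K]$ and $B\subseteq[K]$, let $u_{i,B}(\theta)$ be the indicator that $i$ is first among $\{i\}\cup B\cup O$. Then
$$u_{i,B}\,u_{i,B'}=u_{i,B\cup B'},\qquad Pu_{i,B}=P(i\mid\{i\}\cup B).\tag{1}$$
So the inner product of two indicators is itself a choice probability. Our bounds depend on the following quantity.

**Definition.** The *approximate dimension* $D_\gamma(P)$ is the least $D$ with this property. For each $i\in[K]$, there is a linear space $W$ of functions on $\Theta$ with $\dim W\le D$ and $\min_{w\in W}\|u_{i,B}-w\|_P\le\gamma$ for all $B\subseteq[K]$.

## 3 Algorithm

AdaSlate has two parts: a hierarchical model that yields a prior $P_s$ for customer $s$, and a rule that turns $P_s$ into a slate.

### 3.1 Marginalized Prior

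Let $N=\lceil\sqrt m\rceil$. The *meta-parameter* is a list of rankings $\mu\in\Theta^N$, and the *meta-prior* $Q$ is uniform over such lists. Each list defines a smoothed empirical distribution
$$P(\theta;\mu)=\frac{|\{j:\mu_j=\theta\}|+K/K!}{N+K}.$$
As in AdaTS, we form the meta-posterior and then marginalize it out,
$$Q_s(\mu)\propto Q(\mu)\prod_{\ell<s}P(Y_\ell\mid A_\ell;\mu),\qquad P_s=\sum_\mu Q_s(\mu)P(\cdot\,;\mu).\tag{2}$$
We do not assume that $P_*$ was generated by this model. Even so, $P_s$ predicts well on the offered slates.

**Proposition 1.** For any $P_*$ and any adaptive rule for choosing slates,
$$\sum_{s=1}^m\mathbb E\Big[\mathrm{KL}\big(P_*(\cdot\mid A_s)\,\|\,P_s(\cdot\mid A_s)\big)\Big]\le2K^2\sqrt m.$$

The proof is in Appendix A. It remains to choose slates so that accuracy on them implies accuracy on all slates.

### 3.2 Slate Design

Let $h=\lfloor(L-1)/2\rfloor$, and fix $\lambda>0$ and a prior $\bar P$. For $i\in[K]$ and $0\le t\le h$, let $\xi_{i,t}$ be a distribution over sets of at most $t$ items that maximizes
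$$\log\det\big(\lambda I+\mathbb E_{B\sim\xi}[u_{i,B}\otimes u_{i,B}]\big).\tag{3}$$
Here $u\otimes u$ is the operator $f\mapsto\bar P(uf)\,u$ on the finite-dimensional space $L_2(\bar P)$.

A tuple $(i,t,t',e)\in[K]\times\{0,\dots,h\}^2\times[K]$ is *admissible* if $t+t'+2\le L$ or $e=i$. It defines the random slate
$$A=\{i,e\}\cup B\cup B',\qquad B\sim\xi_{i,t}\text{ and }B'\sim\xi_{i,t'}\text{ independent}.\tag{4}$$
This slate has at most $L$ items. There are at most $K^2L^2$ admissible tuples.

> **Algorithm 1** AdaSlate
>
> 1. Set $\lambda\gets K^2Lm^{-1/4}$.
> 2. For $s=1,\dots,m$:
>    - Compute $P_s$ by (2), and the designs (3) for $\bar P=P_s$.
>    - Draw an admissible tuple uniformly at random, and then $A_s$ by (4).
>    - Offer $A_s$ and observe $Y_s$.
> 3. Output $\hat P=\frac1m\sum_{s=1}^mP_s$.

## 4 Error Bounds

### 4.1 Generic Error Bound

Define the discrepancy of $P$ on the designs of $\bar P$ by
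$$\delta(P,\bar P)^2=\max_{(i,t,t',e)\text{ admissible}}\mathbb E\big[(P(i\mid A)-\bar P(i\mid A))^2\big],$$
where $A$ is drawn by (4). Our main lemma says that this discrepancy controls the error on all slates.

**Lemma 2.** For any priors $P$ and $\bar P$, any $\lambda>0$, and any $\gamma\ge0$,
$$d(P,\bar P)\le4L^2\sqrt{\gamma^2+\lambda(D_\gamma(P)+1)}\,\left(1+\frac{2\delta(P,\bar P)}{\lambda}\right).$$

The designs depend only on $\bar P$, while the dimension is that of $P$. This is important because $P_s$ averages many populations and need not have a small dimension. The proof shows that a large dimension of $\bar P$ would be visible on its own designs.

*Proof.* Fix $i$ and omit it from $u_{i,B}$, $\xi_{i,t}$, and the tuples. Let $\Delta=P-\bar P$, $\delta=\delta(P,\bar P)$, $D=D_\gamma(P)$, and
$$\Gamma=\gamma^2+\lambda(D+1),\qquad G=\Gamma(1+2\delta/\lambda),\qquad\beta^2=G(1+\delta/\lambda).$$
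For $c\in L_2(\xi_t)$, let $U_tc=\mathbb E_{B\sim\xi_t}[c(B)u_B]$. By (1) and the Cauchy-Schwarz inequality, every admissible $(t,t',e)$ satisfies
$$\big|\Delta\big(U_tc\cdot U_{t'}c'\cdot u_{\{e\}}\big)\big|\le\delta\,\|c\|\,\|c'\|.\tag{5}$$
When $e=i$, the factor $u_{\{e\}}$ does not change the product.

**Step 1: Approximation under $\bar P$.** Fix $t\le h$. For $R\in\{P,\bar P\}$, let $\Sigma_R=\mathbb E_{B\sim\xi_t}[u_B\otimes u_B]$ on $L_2(R)$. The ridge regression formula gives
$$J_R(B):=\min_c\Big\{\|u_B-U_tc\|_R^2+\lambda\|c\|^2\Big\}=\lambda\big\langle u_B,(\Sigma_R+\lambda I)^{-1}u_B\big\rangle_R.$$

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Sigma_P$. The sum $\sum_{k>D}\sigma_k$ is the least mean squared distance from $u_B$ to a subspace of dimension at most $D$. So it is at most $\gamma^2$, and
$$\mathbb E_{B\sim\xi_t}J_P(B)=\sum_k\frac{\lambda\sigma_k}{\sigma_k+\lambda}\le\lambda D+\gamma^2.$$

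Let $c_B$ attain $J_P(B)$, and let $x^2=\mathbb E_{B\sim\xi_t}\|c_B\|^2\le D+\gamma^2/\lambda$. We expand $(u_B-U_tc_B)^2$ into three terms. Applying Cauchy-Schwarz with the tuple $(t,0,i)$ to $u_B^2=u_B$, and with $(t,t,i)$ to the other two, we get
$$\mathbb E_{B\sim\xi_t}\big|\Delta(u_B-U_tc_B)^2\big|\le\delta(1+2x+x^2)\le2\delta(1+x^2)\le2\delta\Gamma/\lambda.$$
Since $c_B$ is feasible in the definition of $J_{\bar P}(B)$, it follows that $\mathbb E_{B\sim\xi_t}J_{\bar P}(B)\le G$.

The derivative of (3) at $\xi_t$, toward the point mass at $B$, is $(J_{\bar P}(B)-\mathbb E_{\xi_t}J_{\bar P})/\lambda$. It is non-positive because $\xi_t$ is optimal. Therefore,
$$J_{\bar P}(B)\le G\quad\text{for every }B\text{ with }|B|\le t.\tag{6}$$

**Step 2: The same approximation under $P$.** Take items $e_1,\dots,e_h$, not necessarily distinct, and let $B_t=\{e_1,\dots,e_t\}$. Let $c_t$ attain $J_{\bar P}(B_t)$ at level $t$. Define $\hat u_t=U_tc_t$ and $r_t=u_{B_t}-\hat u_t$. By (6),
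$$\|r_t\|_{\bar P}^2\le G,\qquad\|c_t\|^2\le G/\lambda.$$

We cannot apply (5) to $r_t^2$, because the design may never draw $B_t$. However, $u_{B_t}$ cancels in the increment
$$\rho_t:=r_t-u_{\{e_t\}}r_{t-1}=u_{\{e_t\}}\hat u_{t-1}-\hat u_t.$$
The first expression shows that $\|\rho_t\|_{\bar P}^2\le4G$. The second shows that
$$\rho_t^2=u_{\{e_t\}}\hat u_{t-1}^2-2u_{\{e_t\}}\hat u_{t-1}\hat u_t+\hat u_t^2.$$
The tuples $(t-1,t-1,e_t)$, $(t-1,t,e_t)$, and $(t,t,i)$ are admissible, because $2t+1\le L$. So (5) gives $|\Delta\rho_t^2|\le4\delta G/\lambda$, and thus $\|\rho_t\|_P\le2\beta$.

At level zero, $r_0=(1-c_0)u_\emptyset$ with $c_0\in[0,1]$. Hence $\|r_0\|_P^2\le G+\delta\le\beta^2$, where we use $G\ge\lambda$. Multiplication by an indicator does not increase $\|\cdot\|_P$, so $\|r_t\|_P\le\|r_{t-1}\|_P+2\beta$. We conclude that
$$\|r_h\|_P\le(2h+1)\beta\le L\beta,\qquad\|r_h\|_{\bar P}\le\beta.\tag{7}$$

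**Step 3: All slates.** Any slate that contains $i$ can be written as $A=\{i,e\}\cup B\cup B'$, where $|B|,|B'|\le h$ and $(h,h,e)$ is admissible. Indeed, $L=2h+2$ when $L$ is even, and we take $e=i$ when $L=2h+1$.

Apply Step 2 to $B$ and $B'$, padded with copies of $i$. This gives $u_B=\hat u+r$ and $u_{B'}=\hat u'+r'$, and so
$$u_Bu_{B'}=\hat u\hat u'+ru_{B'}+u_Br'-rr'.$$
Multiply by $u_{\{e\}}$ and apply $\Delta$. By (5), the first term contributes at most $\delta G/\lambda\le\beta^2$. We bound the others by (7), separately under $P$ and $\bar P$. Since $L\ge2$,
$$|P(i\mid A)-\bar P(i\mid A)|\le\beta^2+(2L\beta+L^2\beta^2)+(2\beta+\beta^2)\le3L\beta+\tfrac32L^2\beta^2.$$
The left side is also at most $1$. So it is at most $4L\beta$, whether or not $L\beta\le2/3$.

Finally, the differences $P(i\mid A)-\bar P(i\mid A)$ sum to zero over $A\cup O$, and $|O|\le1$. Hence the total variation distance on $A$ is at most the sum of their absolute values over $i\in A$, which is at most $4L^2\beta$. The claim follows from $\beta\le\sqrt\Gamma(1+2\delta/\lambda)$. ∎

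Lemma 2 and Proposition 1 now yield our general guarantee.

**Theorem 3 (Generic bound).** For any $P_*$ and any $\gamma\ge0$, AdaSlate satisfies
$$\mathbb E[d(P_*,\hat P)]\le12L^2\Big(\underbrace{\gamma^2}_{\text{Approximation}}+\underbrace{(D_\gamma(P_*)+1)K^2L\,m^{-1/4}}_{\text{Learning of the prior}}\Big)^{1/2}.$$
In particular, the error is at most $\epsilon$ whenever
$$m\ge\left(\frac{(D_\gamma(P_*)+1)K^2L}{\gamma^2}\right)^4\quad\text{for}\quad\gamma=\frac{\epsilon}{17L^2}.\tag{8}$$

*Proof.* Let $\delta_s=\delta(P_*,P_s)$. Each admissible tuple is drawn with probability at least $(KL)^{-2}$. By Pinsker's inequality and Proposition 1,
$$\sum_{s=1}^m\mathbb E[\delta_s^2]\le\frac{K^2L^2}{2}\cdot2K^2\sqrt m=m\lambda^2.$$
So $\frac1m\sum_s\mathbb E[\delta_s]\le\lambda$. By convexity, $d(P_*,\hat P)\le\frac1m\sum_sd(P_*,P_s)$, and we apply Lemma 2 to each term. Under (8), the resulting bound is at most $12\sqrt2L^2\gamma\le\epsilon$. ∎

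For example, a prior supported on $M$ rankings has $D_0\le M$, and is learned from $\mathrm{poly}(M,K,1/\epsilon)$ customers. Next we treat priors whose support can be all of $\Theta$.

### 4.2 Latent Classes with Independent Utilities

In an *$M$-class model*, each customer belongs to one of $M$ hidden classes. Given the class, the utilities of the $K$ items are independent, with arbitrary distributions that depend on the class and the item. Items are ranked by utility, and ties are broken in a fixed order. Gumbel utilities with a common scale give a mixture of MNLs, and Gaussian utilities give a mixture of probits.

**Lemma 4.** For any $M$-class model $P$ and $\gamma\in(0,1]$,
$$D_\gamma(P)\le M\lceil2/\gamma^2\rceil K^{7\log(2/\gamma^2)}.$$

The lemma is proved in Appendix B. Given the class and the utility of item $i$, the number of items in $B$ that beat $i$ is a sum of independent indicators. When its mean is large, $i$ rarely wins. When its mean is small, a few terms of inclusion-exclusion are accurate. Substituting the lemma into (8) gives the following.

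**Theorem 5 (Latent classes).** There is an absolute constant $C$ such that, for any $M$-class model and $\epsilon\in(0,1]$, AdaSlate has error at most $\epsilon$ whenever
$$m\ge M^4K^{C\log(L/\epsilon)}.$$

The bound does not depend on the class weights, the distances between classes, or the range of the utilities. The number of classes does not enter the exponent.

Theorem 5 also applies to assortment bandits. Suppose that each item has a known revenue in $[0,1]$. Let $R(n)$ be the expected regret over $n$ customers, relative to the slate with the highest expected revenue. Let $x=(M^4/n)^{1/(1+C\log K)}$. We run AdaSlate on $m=\lceil nx\rceil$ customers and then offer the best slate under $\hat P$.

If $Lx\le1$, Theorem 5 applies with $\epsilon=Lx$, because $nx=M^4x^{-C\log K}\ge1$. Therefore,
$$R(n)\le m+2n\epsilon\le4Ln\,(M^4/n)^{1/(1+C\log K)}.\tag{9}$$
If $Lx>1$, the right side exceeds $n$ and the bound holds for any agent.

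### 4.3 Arbitrary Random Utility Models

**Lemma 6.** For any prior $P$ and $\gamma\in(0,1]$, we have $D_\gamma(P)\le K^{O(K^{1/3}\log(2/\gamma))}$.

The lemma is proved in Appendix C. A pointwise polynomial approximation of $u_{i,B}$ needs degree of order $\sqrt K$. We do better because the space $W$ may depend on $P$. The agent never has to construct this space. Substituting the lemma into (8) gives the following.

**Theorem 7 (Arbitrary RUM).** There is an absolute constant $C$ such that, for any $P_*$ and $\epsilon\in(0,1]$, AdaSlate has error at most $\epsilon$ whenever
$$m\ge K^{CK^{1/3}\log(L/\epsilon)}.$$

## 5 Lower Bounds

The logarithmic exponent in Theorem 5 cannot be removed.

**Theorem 8.** Let $2\le q\le K-1$ and $M\ge2^{q-1}$.

(a) If $L\ge q+1$ and $m\le\frac14\binom{K-1}{q}$, every agent has expected error at least $2^{-q-2}$ on some $M$-class model.

(b) Let $L=q$, $O=\{K\}$, and let every purchase have revenue $1$. If $n\le\frac12\binom{K-1}{q}$, every agent has $R(n)\ge n2^{-q-1}$ on some $M$-class model.

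For $q\le\sqrt K/2$, we have $\binom{K-1}{q}\ge K^{q/2}$. Take $q=\lceil\log_2(1/\epsilon)\rceil-3$ in part (a). Then $K^{\Omega(\log(1/\epsilon))}$ customers are necessary when $M\ge1/\epsilon$, $L\ge\log_2(1/\epsilon)$, and $2^{-\sqrt K/2}\le\epsilon\le1/32$. This matches Theorem 5 up to the constant in the exponent if also $\epsilon\le L^{-\Omega(1)}$ and $M\le\mathrm{poly}(K/\epsilon)$. In particular, the sample complexity is $K^{\Theta(\log K)}$ for $M=L=K$ and $\epsilon=1/K$.

In part (b), let $K$ be large, $K\le n\le2^{\sqrt K}$, $q=\lceil2\log(2n)/\log K\rceil$, and $M=2^{q-1}$. The regret is then $\Omega(n^{1-2/\log_2K})$, while $L=O(\log n)$ and $M^4\le\sqrt n$. So the exponent $1-\Theta(1/\log K)$ in (9) cannot be improved in general.

We also show that Theorem 7 requires adaptivity.

**Proposition 9.** Let $L=K$. An agent that chooses all slates before observing any choice needs $2^{\Omega(\sqrt K)}$ customers to attain expected error below $1/6$ on every RUM.

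Both claims are proved in Appendix D.

## 6 Related Work

The closest work on our problem is Chierichetti et al. [7], which gives the best bound that we know of for arbitrary RUMs. Their lower bound restricts the size of the slates, so it does not conflict with Theorem 7. Earlier, Chierichetti et al. [8] showed that exact learning takes exponentially many queries, and learned RUMs with a small support from exact choice probabilities. Susan et al. [22] actively learn frequent rankings from noisy choices.

Mixtures of two MNLs were studied in [9, 23], and larger mixtures under spectral conditions in [19]. These works recover parameters, and are more efficient than ours where they apply. We know of no earlier bound for all slates and arbitrary mixtures that is polynomial in $M$ and quasi-polynomial in $K$. Regret bounds of order $\sqrt n$ are known for a single MNL [1]. For heterogeneous users, a common benchmark is a constant-factor approximation of the best slate [20], while (9) competes with the best slate itself.

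The meta-posterior, its marginalization, and the chain-rule accounting follow Basu et al. [3]. They bound the Bayes regret in Gaussian hierarchies, and their forced exploration uses fixed arms. We compute the exploration from the marginalized prior and obtain a guarantee for each $P_*$. Proposition 1 combines the classic analysis of Bayes mixtures [24] with the sparsification of RUMs by sampling [10]. Kwon et al. [16] use experimental design in latent bandits, where each task provides several observations.

Several other tools are borrowed. The design (3) is the regularized Kiefer-Wolfowitz design [6, 15], and $D_\gamma$ is a distribution-dependent dimension in the spirit of [14]. Step 2 of Lemma 2 resembles the passage from $L_2$ approximation to fooling in Bazzi [4] and Razborov [21]. Lemma 4 uses inclusion-exclusion as in the analysis of min-wise hashing [13]. Lemma 6 combines the universe-shrinking argument of Babai et al. [2] with the tradeoff that Diakonikolas et al. [11] used to agnostically learn disjunctions in time $2^{\tilde O(K^{1/3})}$. Their learner may ask arbitrary statistical queries, whereas ours sees only choices. Hidden parities are a standard source of lower bounds for conjunctions [12].

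## 7 Conclusions

We show that one hierarchical Bayesian algorithm learns any RUM on all slates, at a cost polynomial in its approximate dimension, $K$, and $1/\epsilon$. For latent classes with independent utilities, this determines the order of the exponent in the sample complexity at inverse-polynomial accuracy. For arbitrary RUMs, it lowers the exponent from $\sqrt K$ to $K^{1/3}$, up to logarithmic factors.

Three questions remain. Our lower bound does not use logit classes, so mixtures of MNLs may admit a polynomial bound. For arbitrary RUMs, the gap between Theorems 7 and 8 is wide. Finally, both (2) and (3) range over exponentially large sets, and we do not know how to make the running time polynomial in the sample size.

## A Proof for Section 3: Marginalized Prior

*Proof of Proposition 1.* By the chain rule, the left side is the expectation of $\log\prod_sP_*(Y_s\mid A_s)-\log\prod_sP_s(Y_s\mid A_s)$. We bound this for each history of positive probability.

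The normalizing constants in (2) telescope, so
$$\prod_sP_s(Y_s\mid A_s)=\sum_\mu Q(\mu)\prod_sP(Y_s\mid A_s;\mu)\ge(K!)^{-N}\,\mathbb E_{\mu\sim P_*^{\otimes N}}\prod_sP(Y_s\mid A_s;\mu).$$
By Jensen's inequality, the log-ratio is at most
$$N\log K!+\sum_s\mathbb E_{\mu\sim P_*^{\otimes N}}\log\frac{P_*(Y_s\mid A_s)}{P(Y_s\mid A_s;\mu)}.$$

Fix $s$ and let $p=P_*(Y_s\mid A_s)$. Let $b\sim\mathrm{Bin}(N,p)$ be the number of rankings in $\mu$ that choose $Y_s$ from $A_s$. A uniform ranking chooses $Y_s$ with probability at least $1/K$, so $P(Y_s\mid A_s;\mu)\ge(b+1)/(N+K)$. Also, $\mathbb E[1/(b+1)]\le1/((N+1)p)$.

Another application of Jensen's inequality bounds the $s$-th summand by $\log\frac{N+K}{N+1}\le K/N$. Since $\log K!\le K^2/2$ and $\sqrt m\le N\le2\sqrt m$, the total is at most $K^2\sqrt m+K\sqrt m\le2K^2\sqrt m$. ∎

## B Proof for Section 4.2: Latent Classes

Two reductions apply here and in Appendix C. We may assume that $O=\emptyset$, since the other case follows by multiplying all functions by an indicator. We may also let the functions in $W$ depend on additional random variables, since conditional expectation given $\theta$ increases neither the dimension nor the error.

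For a fixed $i$ and $e\ne i$, let $z_e$ be the indicator that $e$ is ranked above $i$. There are at most $K^k$ multilinear monomials of degree at most $k$ in these variables.

*Proof of Lemma 4.* Let $\tau=\log(2/\gamma^2)$, $k=\lfloor7\tau\rfloor$, and $g=\lceil2/\gamma^2\rceil$. Let $j$ be the customer's class. Write the utility of item $i$ as its class-$j$ quantile function evaluated at a uniform variable $V\in(0,1)$.

Split $(0,1)$ into $g$ equal intervals. Let $W$ be spanned by the products of a class indicator, an indicator that $V$ is in one interval, and a monomial of degree at most $k$ in the $z_e$. Then $\dim W\le MgK^k$.

Fix $B$ and let $Z=\sum_{e\in B\setminus\{i\}}z_e$, so that $u_{i,B}=\mathbf 1\{Z=0\}$. Given $(j,V)$, the variables $z_e$ are independent. Their total mean $\nu_j(V)=\mathbb E[Z\mid j,V]$ is non-increasing in $V$. Let
$$p(Z)=\sum_{\ell=0}^k(-1)^\ell\binom Z\ell.$$
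This is a polynomial of degree at most $k$ in the $z_e$. It equals $1$ at $Z=0$, and $(-1)^k\binom{Z-1}{k}$ at $Z\ge1$. Hence
$$|p(Z)-u_{i,B}|\le\binom{Z}{k+1}\le2^{-(k+1)}3^Z.$$

Define $w\in W$ to be $p(Z)$ if $\nu_j\le\tau$ on the whole interval that contains $V$, and $0$ otherwise. There are three cases.

- If $\nu_j\le\tau$ on the whole interval, the conditional squared error is at most $4^{-(k+1)}\mathbb E[9^Z\mid j,V]\le4^{-7\tau}e^{8\tau}\le e^{-\tau}$.
- If $\nu_j>\tau$ on the whole interval, it equals $\mathbb P(Z=0\mid j,V)\le e^{-\tau}$.
- By monotonicity, each class has at most one remaining interval. It has conditional probability $1/g$, and the error there is at most $1$.

Thus $\mathbb E[(u_{i,B}-w)^2]\le e^{-\tau}+1/g\le\gamma^2$. ∎

## C Proof for Section 4.3: Arbitrary Models

*Proof of Lemma 6.* Fix $i$ and let $T$ be the random set of items ranked above it. Then $u_{i,B}=\mathbf 1\{T\cap B=\emptyset\}$. Let $k=\lceil K^{2/3}\rceil$. For $B,F\subseteq[K]$, define the event
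$$E_{B,F}=\{T\cap B=\emptyset,\ |T\cap F|>k\}.$$

Draw $\lceil8K/\gamma^2\rceil$ independent copies of $T$. They all miss a given event of probability at least $\gamma^2/4$ with probability at most $e^{-2K}$. There are at most $4^K$ events $E_{B,F}$, and $4^Ke^{-2K}<1$. So some family $\mathcal N$ of at most $\lceil8K/\gamma^2\rceil$ sets has a member in every $E_{B,F}$ of probability at least $\gamma^2/4$.

Given $B$, start with $F=[K]$. While $P(E_{B,F})\ge\gamma^2/4$, take a member of $\mathcal N$ in that event and remove its items from $F$. Each step preserves $B\subseteq F$ and removes more than $k$ items, so there are at most $K^{1/3}$ steps. The final $F$ therefore belongs to a family $\mathcal F$ that does not depend on $B$, with $|\mathcal F|\le(|\mathcal N|+1)^{K^{1/3}}$.

Let $p$ be the Chebyshev polynomial of degree $\ell=\lceil\frac12\sqrt k\log(4/\gamma)\rceil$ for the interval $[1,k]$, normalized so that $p(0)=1$. On that interval,
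$$|p|\le2\left(\frac{\sqrt k-1}{\sqrt k+1}\right)^{\ell}\le2e^{-2\ell/\sqrt k}\le\gamma/2.$$

Let $w=\mathbf 1\{|T\cap F|\le k\}\,p(|T\cap B|)$. If $|T\cap F|\le k$, then $|T\cap B|\le k$ and $|u_{i,B}-w|\le\gamma/2$. Otherwise, $|u_{i,B}-w|$ is the indicator of $E_{B,F}$. So $\|u_{i,B}-w\|_P^2\le\gamma^2/2$.

Every such $w$ lies in the span of the products of $\mathbf 1\{|T\cap F|\le k\}$, for $F\in\mathcal F$, with monomials of degree at most $\ell$ in the $z_e$. This span has dimension at most $|\mathcal F|K^\ell=K^{O(K^{1/3}\log(2/\gamma))}$. ∎

## D Proofs for Section 5: Lower Bounds

We use the standard two-point bound. Suppose that the interactions with priors $P$ and $P'$ can be coupled to coincide with probability at least $1/2$. By the triangle inequality, the expected error under one of them is then at least $d(P,P')/4$.

*Proof of Theorem 8.* Give item $K$ utility $0$. Give each item $e<K$ utility $\zeta_e\,e$, where $\zeta_e\in\{-1,1\}$. Under $P_0$, the signs are independent and uniform.

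For each $q$-element set $\kappa\subseteq[K-1]$, let $P_\kappa$ be $P_0$ conditioned on an odd number of positive signs in $\kappa$. This is a $2^{q-1}$-class model, where the class specifies the signs in $\kappa$. Any set of items that does not contain all of $\kappa$ still has independent uniform signs.

(a) Item $K$ is chosen from $\kappa\cup\{K\}$ with probability $2^{-q}$ under $P_0$, and never under $P_\kappa$. So $d(P_0,P_\kappa)\ge2^{-q}$.

A choice can be generated by inspecting the signs of the offered items in decreasing order of index, and stopping at the first positive sign. We can therefore couple the interactions with $P_0$ and $P_\kappa$ so that they coincide until all items of $\kappa$ are inspected for a single customer.

Under $P_0$, the number of inspected items is dominated by a geometric variable with parameter $1/2$. So the expected number of fully inspected $q$-element sets per customer is at most
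$$\sum_{a\ge1}2^{-a}\binom aq=2.$$
Hence some $\kappa$ is ever fully inspected with probability at most $2m/\binom{K-1}{q}\le1/2$. The two-point bound completes the argument.

(b) Under $P_\kappa$, the slate $\kappa$ has expected revenue $1$, and any other slate has at most $1-2^{-q}$. Since $L=q$, the interaction has the same law as under $P_0$ until $\kappa$ is first offered. At most $n$ distinct slates are offered. So some $\kappa$ is never offered with probability at least $1-n/\binom{K-1}{q}\ge1/2$. For this $\kappa$, the regret is at least $n2^{-q-1}$. ∎

*Proof of Proposition 9.* Let $k=\lfloor(K-1)/2\rfloor$. Any real polynomial within $1/3$ of the OR function on $\{0,1\}^k$ has degree greater than $c\sqrt k$, for an absolute constant $c>0$ [18]. By linear programming duality [5], there are two distributions on $\{-1,1\}^k$ with the same marginals on every set of at most $c\sqrt k$ coordinates, whose probabilities of the all-negative vector differ by at least $2/3$.

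For a $k$-element set $F\subseteq[K-1]$, define two priors. In both, item $K$ has utility $0$, and each other item $e\notin F$ has utility $K+e$. Each $e\in F$ has utility $\zeta_e\,e$, with signs drawn from the first or the second distribution. The slate $F\cup\{K\}$ shows that these priors are at distance at least $2/3$.

Their choice distributions can differ only on slates that lie within $F\cup\{K\}$ and contain more than $c\sqrt k$ items of $F$. For a uniformly random $F$, a fixed slate has this property with probability at most $2^{-c\sqrt k}$. So if $m\le2^{c\sqrt k-1}$, there is an $F$ for which the agent offers no such slate with probability at least $1/2$. The two-point bound then gives expected error at least $1/6$. ∎
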